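# Mixed ℓ₁ regularization with unknown truncation error: sharp noise amplification in simultaneous compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous compressed sensing (SCS) recovers the Hilbert-valued polynomial coefficients of a parameterized PDE solution by minimizing the sum of their energy norms. Given an upper bound on the truncation error, it obeys the same estimates as scalar basis pursuit. We ask whether this remains true when the bound is missing or too small. With Gaussian measurements, scalar basis pursuit amplifies an unknown error by at most a constant. For $m$ measurements, $N\ge m^2$ unknowns in a Hilbert space $\mathcal V$, and sparsity $s\lesssim m/\log N$, we prove that the worst-case amplification of SCS has exact order
$$r^{1/4}+\sqrt{rs\log N/m},\qquad r=\min\{\dim\mathcal V,\log N\}.$$
For errors independent of the measurement matrix, we show that $m\gtrsim s\log^2N$ measurements suffice for bounded amplification. This number is also necessary when $\dim\mathcal V=\infty$ and $m^3\le N\le\exp(m^{1/4})$. The necessity extends to Legendre sampling.

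## 1. Introduction

Consider a family of boundary value problems $\mathcal D(u,y)=0$, indexed by parameters $y\in\mathbb R^d$, with solutions in a real Hilbert space $\mathcal V$ such as $H_0^1(D)$. Expanding the solution in orthonormal polynomials, keeping $N$ terms, and sampling at $m\ll N$ points gives a system
$$u=Ac+e,\qquad A\in\mathbb R^{m\times N},\quad c\in\mathcal V^N,\quad u,e\in\mathcal V^m,$$
where $e$ is the truncation error. Dexter, Tran and Webster [1] introduced *simultaneous compressed sensing* (SCS), which approximates $c$ by a solution $c^\#$ of
$$\text{minimize}_{z\in\mathcal V^N}\ \|z\|_{\mathcal V,1}\quad\text{subject to}\quad\|Az-u\|_{\mathcal V,2}\le\eta. \tag{1.1}$$
Here $\|z\|_{\mathcal V,q}^q=\sum_j\|z_j\|_{\mathcal V}^q$, and our $\eta$ is their $\eta/\sqrt m$. If $A$ has the restricted isometry property and $\eta\ge\|e\|_{\mathcal V,2}$, they obtain
$$\|c^\#-c\|_{\mathcal V,2}\lesssim\sigma_s(c)_{\mathcal V,1}/\sqrt s+\eta, \tag{1.2}$$
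where $\sigma_s$ is the best $s$-term error. The space $\mathcal V$ has no effect on the constants. This agrees with the theory of joint sparsity: in exact recovery, the mixed norm matches scalar $\ell_1$ minimization in the worst case [2, 3] and can improve on it when the coefficients point in many directions [4, 5].

However, the size of $e$ is rarely known. The experiments in [1] take the tolerance from a reference solution, and for unknown errors that paper points to the scalar results [6, 7]. The strongest scalar result is due to Wojtaszczyk [8]. For Gaussian $A$ and $m\gtrsim s\log N$, one may set $\eta=0$, and (1.2) holds with $\|e\|$ in place of $\eta$. Basis pursuit is then also $\ell_2$ instance optimal in probability [8, 9]. These results rest on the *quotient property*, which has been extended to other ensembles in [9, 10].

A weaker quotient bound, obtained from the smallest singular value of $A$ as in [6], carries over to $\mathcal V$ but loses a factor $\sqrt{\log N}$. The square-root LASSO avoids the issue by changing the decoder [7, 11]. To our knowledge, it has not been asked whether (1.1) itself suffers any loss.

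In this paper we show that it does, and we determine how much.

1. For arbitrary errors, the amplification has order $r^{1/4}+\sqrt{rs\log N/m}$ (Theorems 4.3 and 5.2). If $\dim\mathcal V=\infty$, it lies between $\log^{1/4}N$ and $\log^{1/2}N$. The loss occurs whenever $\eta$ underestimates $\|e\|_{\mathcal V,2}$ by a fixed fraction.
2. For errors independent of $A$, the amplification is at most of order $1+\log N\sqrt{s/m}$, and the second term is attained (Theorems 4.4 and 5.3). The sample complexity therefore rises from $s\log N$ to $s\log^2N$.

Section 2 collects notation and cited results. Section 3 states the problem and derives the optimality relations. Section 4 contains the upper bounds, and Section 5 the lower bounds.

## 2. Background on Hilbert-valued vectors and Gaussian matrices

We write $|\cdot|$ for the norm of $\mathcal V$ or of Euclidean space, and shorten $\|\cdot\|_{\mathcal V,q}$ to $\|\cdot\|_q$. An element of $\mathcal V^k$ is regarded as a matrix with $k$ rows in $\mathcal V$. Thus $\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ denotes the operator norm. For $Y,e\in\mathcal V^m$ and $a\in\mathbb R^m$,
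$$Y^Ta=\sum_ia_iY_i\in\mathcal V,\qquad Y^Te=\sum_iY_i\otimes e_i,\qquad ee^T=(\langle e_i,e_k\rangle)_{i,k}.$$
The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

We use Mirsky's theorem that the vector of singular values is $1$-Lipschitz in the Frobenius norm, together with the following results.

**(F1)** *Gaussian isoperimetry* [12]. Let $\Phi$ be the normal distribution function. The $v$-neighborhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+v)$. A $1$-Lipschitz function exceeds its median, or its mean, by more than $v$ with probability at most $e^{-v^2/2}$.

**(F2)** *Extreme singular values* [13]. For a standard Gaussian $n\times k$ matrix, each of the bounds $\sigma_{\max}\le\sqrt n+\sqrt k+v$ and $\sigma_{\min}\ge\sqrt n-\sqrt k-v$ fails with probability at most $e^{-v^2/2}$.

**(F3)** *Scalar quotient property* [8], [14, Ch. 11]. Let $a_1,\dots,a_N$ be independent $\mathcal N(0,I/m)$ vectors in $\mathbb R^m$, with $N\ge2m$. With probability at least $1-e^{-m/C}$,
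$$|g|\lesssim\sqrt{m/\log(eN/m)}\,\max_j|\langle a_j,g\rangle|\qquad\text{for all }g\in\mathbb R^m.$$

**(F4)** *Matrix Chernoff inequality* [15]. Let $X_j$ be independent positive semidefinite $m\times m$ matrices of norm at most $R$, with $\sum_j\mathbb EX_j\succeq\mu I$. For $0<\epsilon<1$, the bound $\sum_jX_j\succeq(1-\epsilon)\mu I$ fails with probability at most $m\exp(-\epsilon^2\mu/(2R))$.

For $\Sigma\succeq I$, let $\rho_\Sigma$ be the density of $\mathcal N(0,\Sigma/m)$ with respect to $\mathcal N(0,I/m)$. Writing $\mathbb E_\Sigma$ for expectation under the former law, we have
$$\log\rho_\Sigma(a)=\tfrac m2a^T(I-\Sigma^{-1})a-\tfrac12\log\det\Sigma, \tag{2.1}$$
$$\mathrm{KL}(\Sigma):=\mathbb E_\Sigma\log\rho_\Sigma=\tfrac12\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big). \tag{2.2}$$

## 3. Problem setting and methodology

Except in Section 5.2, we make the following assumption.

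**(G)** *The columns $a_j$ of $A$ are independent $\mathcal N(0,I/m)$ vectors, $N\ge m^2\ge4$, and $s\ge1$ satisfies $sL\le\kappa_0m$. Here $L=\log N$, and $\kappa_0$ is a sufficiently small absolute constant.*

This $A$ is the normalized sampling matrix of the Hermite polynomials of degree one. By decreasing $\kappa_0$, we may assume that $m$ and $L$ exceed any given constant.

Problem (1.1) has a solution, since $A$ is onto and we may project all entries onto the span of $u_1,\dots,u_m$. For $0\le\eta<1$, define the *amplification factor*
$$K_\eta=\sup\big\{\|c^\#-c\|_2:\ c\text{ is }s\text{-sparse},\ \|e\|_2\le1,\ c^\#\text{ solves (1.1) for }u=Ac+e\big\}.$$

Our analysis is based on the positive semidefinite operator
$$E(h)=\sum_{h_j\ne0}\frac{h_j\otimes h_j}{|h_j|},\qquad h\in\mathcal V^N.$$
Its trace is $\|h\|_1$. Its operator norm is much smaller when the entries of $h$ point in many directions. It is a weighted relative of the sparsity-overlap function of [5].

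Call $Y\in\mathcal V^m$ *admissible* if $|Y^Ta_j|\le1$ for all $j$.

**Lemma 3.1.** *Let $c^\#$ solve (1.1) for $u=Ac+e$. Put $h=c^\#-c$ and $\Delta=2\sigma_s(c)_1+2\sqrt s\|h\|_2$. There is an admissible $Y$ such that*
$$\big|\,\|h\|_1-\langle Y,e\rangle+\eta\|Y\|_2\,\big|\le\Delta,\qquad\|E(h)\|_{\rm op}\le\|Y^Te\|_{\rm op}+\Delta.$$

*Proof.* The optimality conditions give an admiss $Y$ such that $c_j^\#=|c_j^\#|\xi_j$ with $\xi_j=Y^Ta_j$, and either $Y=0$ or $u-Ac^\#=\eta Y/\|Y\|_2$. Hence $P=Y^T(u-Ac^\#)$ is positive semidefinite with trace $\eta\|Y\|_2$, and
$$\sum_j\xi_j\otimes h_j=Y^TAh=Y^Te-P.$$
For $h_j\neq0$, the rank-one operator $(h_j/|h_j|-\xi_j)\otimes h_j$ has norm
$$\big|h_j-|h_j|\xi_j\big|\le2\min\{|h_j|,|c_j|\}.$$
These norms sum to at most $\Delta$. Thus $E(h)$ differs from $Y^Te-P$ by at most $\Delta$ in the nuclear norm. Taking traces and quadratic forms gives the two claims. ∎

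**Remark 3.2 (Failure of the quotient property).** Let $e_i=\phi_i/\sqrt m$ with $\phi_1,\dots,\phi_m$ orthonormal, so that $\|e\|_2=1$. Pairing $Az=e$ with $\sqrt m\,e$ gives $\|z\|_1\ge\sqrt m/\max_j|a_j|$. The logarithmic gain in (F3) is therefore lost for every matrix with normalized columns. This alone says nothing about the error in $\|\cdot\|_2$.

**Remark 3.3 (Decoupled recovery).** Apply scalar basis pursuit with $\eta=0$ to each coordinate in an orthonormal basis of $\mathcal V$. By [8] and Minkowski's inequality, the error under (G) is $\lesssim\sigma_s(c)_1/\sqrt s+\|e\|_2$. The losses found below are caused by the coupling in (1.1).

## 4. Framework for SCS recovery with unknown error

Section 4.1 establishes two properties of $A$. Section 4.2 combines them with Lemma 3.1.

### 4.1. Null space and quotient inequalities for Hilbert-valued vectors

The first result refines the robust null space property, so that the logarithm multiplies only a term containing $\|E(h)\|_{\rm op}$. It also allows a smaller factor in place of the logarithm when $h$ is carried by columns that are typical for another Gaussian law.

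**Proposition 4.1.** *Fix $\Sigma\succeq I$ and $8\le\ell\le L$. Put $q_j=\log(m\rho_\Sigma(a_j)/N)$, and let $n_j$ be the least positive integer with $q_j\ge-n_j\ell$. With probability at least $1-2e^{-m/256}$, every $h\in\mathcal V^N$ satisfies*
$$\|h\|_2^2\lesssim\|Ah\|_2^2+\frac{\omega^2}m+\frac{\ell\omega}m\|E(h)\|_{\rm op},\qquad\omega=\sum_jn_j|h_j|. \tag{4.1}$$
*For $\Sigma=I$ and $\ell=L$, one has $\omega=\|h\|_1$.*

*Proof.* Put $A'=\Sigma^{-1/2}A$, so that $\|A'h\|_2\le\|Ah\|_2$.

*Step 1: one block.* Let $S,T$ be disjoint index sets with $k=\#S+\#T\le m/1024$. Let $P$ project onto the span of the columns of $A'_S$. With $\delta=4\sqrt{k/m}$, define $F\ge0$ by
$$F^2=\sum_i\big(\sigma_i(PA'_T)-\delta\big)_+^2+\sum_i\big(|\sigma_i((I-P)A'_T)-1|-\delta\big)_+^2.$$
Let $Q$ be the isometric polar factor of $(I-P)A'_T$. Clipping the singular values of $PA_T'$ and $(I-P)A_T'-Q$ at $\delta$ gives
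$$A'_T=Q+Z+R,\qquad\|Z\|_{\rm op}\le2\delta,\qquad\|R\|_2=F. \tag{4.2}$$

Suppose temporarily that the columns indexed by $S\cup T$ have law $\mathcal N(0,\Sigma/m)$, and condition on $A'_S$. Then $F$ is a $1$-Lipschitz function of $A'_T$. By (F2) with $v=2$, it vanishes with probability at least $1-3e^{-2}>1/2$. Hence (F1) gives $\mathbb P_\Sigma(F>v)\le e^{-mv^2/2}$.

Since $1/\rho_\Sigma(a_j)\le(m/N)e^{n_j\ell}$, changing back to the original law yields
$$\mathbb P\Big(\sum_{j\in S\cup T}n_j\le M,\ F^2>8M\ell/m\Big)\le(m/N)^ke^{-3M\ell}.$$
There are at most $(2N)^k/k!$ pairs $(S,T)$ of total size $k$, and only $k\le M$ can occur. For $M\ge M_0:=\lfloor m/(128\ell)\rfloor$, we have $M\ell\ge m/256$ and
$$\sum_{k\le M}\frac{(2m)^k}{k!}\le e^{M\ell}\exp(2me^{-\ell})\le e^{2M\ell}.$$
Summing over integers $M\ge M_0$ shows that, with the stated probability, all pairs satisfy
$$F^2\le8M\ell/m\quad\text{whenever }M\ge M_0\text{ and }\sum_{j\in S\cup T}n_j\le M. \tag{4.3}$$

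*Step 2: assembling the blocks.* Order the indices so that $w_j=|h_j|$ is nonincreasing. Let $M_0,M_1,\dots$ be the sequence
$$M_0,\ 2M_0,\ 4M_0,\ \dots,\ t,\ 2t,\ 3t,\ \dots,$$
where $t=M_J\in(m/2048,m/1024]$. Put $M_{-1}=0$ and
$$T_b=\{j:M_{b-1}<n_1+\dots+n_j\le M_b\}.$$
Empty blocks are ignored below.

Repeating each $w_j$ exactly $n_j$ times gives a nonincreasing sequence with sum $\omega$. Consecutive gaps $M_b-M_{b-1}$ grow by at most a factor of two. Therefore
$$\sum_{b\ge1}(M_b-M_{b-1})\max_{T_b}w_j\le2\omega,\qquad\sum_{b>J}\|h_{T_b}\|_2\le\frac{2\omega}{\sqrt t}. \tag{4.4}$$

Apply (4.2) and (4.3) to each $T_b$. For $b\le J$, take $S=T_0\cup\dots\cup T_{b-1}$ and $M=M_b$. For $b>J$, take $S=\emptyset$ and $M=t+n_{\min T_b}$. Collecting the matrices $Q+Z$ and $R$ gives $A'=B+R$.

The isometries with $b\le J$ have mutually orthogonal ranges. Their perturbations $Z$ have joint norm at most $(128t/m)^{1/2}<1/2$. Hence the restriction of $B$ to $T_0\cup\dots\cup T_J$ has smallest singular value at least $1/2$. On each later block, $B$ has norm at most $2$. By (4.4),
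$$\|h\|_2\le2\|Ah\|_2+2\|Rh\|_2+10\omega/\sqrt t. \tag{4.5}$$

On $T_0$, the matrix $R$ has norm at most $1/4$. By (4.3) and (4.4), its other columns satisfy $\sum w_j|R_j|^2\le40\ell\omega/m$. The matrix with rows $h_j/\sqrt{w_j}$, for $w_j>0$, has squared operator norm $\|E(h)\|_{\rm op}$. Thus
$$\|Rh\|_2\le\tfrac14\|h\|_2+\big(40\ell\omega\|E(h)\|_{\rm op}/m\big)^{1/2}.$$
Inserting this in (4.5) proves (4.1). ∎

The second result is a quotient inequality with leading constant one. Put
$$L_0=\log(N/m)-\sqrt L>0.$$

**Proposition 4.2.** *Fix $\Sigma\succeq I$ with $\mathrm{KL}(\Sigma)\le L_0$. With probability at least $1-1/N$, every admissible $Y$ satisfies*
$$\|\Sigma^{1/2}Y\|_2^2\le m(1+C/L).$$

*Proof.* Let $\epsilon=1/L$ and $a\sim\mathcal N(0,I/m)$. We first show that every fixed matrix $Y\ne0$ with $m$ rows satisfies
$$\mathbb P\big(|Y^Ta|\ge(1-\epsilon)\|\Sigma^{1/2}Y\|_2/\sqrt m\big)\gtrsim\epsilon e^{-L_0}. \tag{4.6}$$

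We use Cramér's exponential tilting. Choose $\lambda>0$ so that $\Sigma_1=(I-\lambda YY^T)^{-1}\succeq I$ has $\mathrm{KL}(\Sigma_1)=L_0$. Put $\theta^2=\mathbb E_{\Sigma_1}|Y^Ta|^2$. Then
$$\log\rho_{\Sigma_1}(a)=L_0+\tfrac{\lambda m}2\big(|Y^Ta|^2-\theta^2\big).$$
Gibbs' inequality gives $\mathbb E_\Sigma\log\rho_{\Sigma_1}\le\mathrm{KL}(\Sigma)\le L_0$. Hence $\|\Sigma^{1/2}Y\|_2^2/m\le\theta^2$.

Under $\mathbb P_{\Sigma_1}$, the variable $X=|Y^Ta|^2-\theta^2$ is a centered Gaussian quadratic form, so $\mathbb EX^4\le15(\mathbb EX^2)^2$. Consequently each sign of $X$ has probability at least $1/60$. Moreover, $|Y^Ta|$ is a $\theta$-Lipschitz function of a standard Gaussian vector. Applying (F1) to $\{X\ge0\}$ gives
$$\mathbb P_{\Sigma_1}\big((1-\epsilon)\theta\le|Y^Ta|<\theta\big)\gtrsim\epsilon.$$
On this event $\rho_{\Sigma_1}\le e^{L_0}$, which proves (4.6).

Put $\delta=mL^4/N$. Intersect the event in (4.6) with $\{|a|\le2\}$ to obtain $\Omega_Y$. Since $L$ is large, $\mathbb P(\Omega_Y)\ge\delta$. We claim that some function $w$ satisfies
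$$0\le w\le\delta^{-1}1_{\{|a|\le2\}},\qquad\mathbb Ew\le1,\qquad\mathbb E[w\,aa^T]\succeq(1-\epsilon)^2\Sigma/m.$$
The matrices $\mathbb E[w\,aa^T]$ allowed by the first two conditions form a compact convex set. If the claim failed, separation would give a positive semidefinite matrix $YY^T\ne0$ such that
$$\mathbb E[w|Y^Ta|^2]<(1-\epsilon)^2\|\Sigma^{1/2}Y\|_2^2/m$$
for every allowed $w$. The choice $w=1_{\Omega_Y}/\mathbb P(\Omega_Y)$ contradicts this.

Apply (F4) to the matrices $(m/N)w(a_j)\Sigma^{-1/2}a_ja_j^T\Sigma^{-1/2}$, whose norms are at most $4L^{-4}$. Apply the scalar Chernoff bound to the numbers $w(a_j)$. With probability at least $1-1/N$,
$$\frac1N\sum_jw(a_j)a_ja_j^T\succeq(1-\epsilon)^3\frac\Sigma m,\qquad\frac1N\sum_jw(a_j)\le1+\epsilon.$$
Pairing the first inequality with $YY^T$, for admissible $Y$, completes the proof. ∎

### 4.2. Error estimates for Hilbert-valued recovery

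We first allow $e$ to depend arbitrarily on $A$. Recall that $r=\min\{\dim\mathcal V,L\}$.

**Theorem 4.3.** *Assume (G). With probability at least $1-C/N$, the following holds for all $c$, $e$ and $\eta\ge0$. With $\varepsilon=\|e\|_2$ and $\varepsilon_+=\max\{\varepsilon-\eta,0\}$, every solution of (1.1) satisfies*
$$\|c^\#-c\|_2\lesssim\frac{\sigma_s(c)_1}{\sqrt s}+\eta+\varepsilon+r^{1/4}\sqrt{\varepsilon\varepsilon_+}+\sqrt{\frac{rsL}m}\;\varepsilon_+.$$

*Proof.* Let $Y$ be admissible. Apply (F3) to $Y\phi$ for unit vectors $\phi\in\mathcal V$, and apply Proposition 4.2 with $\Sigma=I$. This gives
$$\|Y\|_{\rm op}\lesssim\sqrt{m/L},\qquad\|Y\|_2\lesssim\sqrt{mr/L}. \tag{4.7}$$

Use the notation of Lemma 3.1, and put
$$H=\|h\|_2,\quad\sigma=\sigma_s(c)_1/\sqrt s,\quad\gamma=\sqrt{sL/m},\quad x=\Delta\sqrt{L/m}=2\gamma(\sigma+H).$$
The lemma and (4.7) give
$$\|h\|_1\lesssim\sqrt{m/L}\,(\sqrt r\,\varepsilon_++x),\qquad\|E(h)\|_{\rm op}\lesssim\sqrt{m/L}\,(\varepsilon+x).$$
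Since $\|Ah\|_2\le\varepsilon+\eta$, Proposition 4.1 with $\Sigma=I$ and $\ell=L$ yields
$$H^2\lesssim(\varepsilon+\eta)^2+\gamma^2(\sigma+H)^2+\sqrt r\,\varepsilon\varepsilon_++\gamma\sqrt r\,\varepsilon_+(\sigma+H).$$
Because $\gamma^2\le\kappa_0$, the terms containing $H$ on the right can be absorbed using Young's inequality. ∎

When $e$ is independent of $A$, the term $r^{1/4}$ disappears. Examples are measurement noise and additive contributions from neglected parameters.

**Theorem 4.4.** *Assume (G), fix $e\in\mathcal V^m$, and let $\eta=0$. With probability at least $1-C/L$, for all $c\in\mathcal V^N$, every solution of (1.1) satisfies*
$$\|c^\#-c\|_2\lesssim\frac{\sigma_s(c)_1}{\sqrt s}+\Big(1+L\sqrt{\frac sm}\Big)\|e\|_2.$$

*Proof.* Keep the preceding notation. Theorem 4.3 covers $e=0$, so normalize $\|e\|_2=1$. It also covers $\sigma\ge\sqrt L$. In the remaining case it gives $H\lesssim\sqrt L$. Hence
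$$\Delta':=\Delta+\sqrt m/L\lesssim\sqrt m.$$

*Step 1: a covariance adapted to $e$.* For $\beta>0$, let $\Sigma\succeq I$ solve $\Sigma^2-\Sigma=\beta ee^T$. By continuity, choose $\beta$ so that $\mathrm{KL}(\Sigma)=L_0$. Then $\Sigma$ is deterministic, and $\|\Sigma\|_{\rm op}\lesssim L$ by (2.2). Put
$$\Lambda=\operatorname{tr}(\Sigma-I),\qquad Y_*=\sqrt{m\beta/\Lambda}\;\Sigma^{-1}e,\qquad f=\langle Y_*,e\rangle.$$
Direct calculation gives
$$f=\sqrt m\,\|\Sigma^{-1/2}e\|_2\le\sqrt m,\qquad Y_*Y_*^T=(m/\Lambda)(I-\Sigma^{-1}).$$
The numbers $q_j$ of Proposition 4.1 are therefore
$$q_j=\tfrac\Lambda2\big(|Y_*^Ta_j|^2-1\big)-\sqrt L. \tag{4.8}$$

Write $q_j^\pm$ for their positive and negative parts. Since $\mathbb E\sum_je^{q_j}=m$, Markov's inequality gives $\sum_j(q_j^+)^2\le mL$ with probability at least $1-1/L$. We work on this event, on the event of Proposition 4.2, and on those of Proposition 4.1 for all integers $\ell\in[8,L]$.

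*Step 2: the columns that carry $h$.* Take $Y$ from Lemma 3.1. Proposition 4.2 and Cauchy–Schwarz give $\langle Y,e\rangle\le f(1+C/L)$. Thus
$$\|h\|_1\le f+C\Delta'\lesssim\sqrt m. \tag{4.9}$$
On the other hand, $Ah=e$, so
$$f\le\sum_j|h_j|\,|Y_*^Ta_j|\le\tfrac12\sum_j|h_j|\big(1+|Y_*^Ta_j|^2\big).$$
By (4.8), this reads
$$\Lambda(f-\|h\|_1)\le\sum_j|h_j|(q_j+\sqrt L).$$
Since $\sum_j|h_j|q_j^+\le H\sqrt{mL}$, it follows with (4.9) that
$$f-\|h\|_1\lesssim\frac{\sqrt m\,L}\Lambda,\qquad\sum_j|h_j|q_j^-\lesssim\sqrt m\,\ell_*, \tag{4.10}$$
where $\ell_*=\sqrt L(1+H)+\Lambda\Delta'/\sqrt m$.

If $\lceil\ell_*\rceil\le L$, apply (4.1) with $\ell=\lceil\ell_*\rceil$. Then $n_j\le1+q_j^-/\ell$, so $\omega\lesssim\sqrt m$. Otherwise apply (4.1) with the identity covariance and $\ell=L$. In either case,
$$H^2\lesssim1+\min\{\ell_*,L\}\,\|E(h)\|_{\rm op}/\sqrt m. \tag{4.11}$$

*Step 3: the norm of $E(h)$.* Put $U=\Sigma^{1/2}Y/\sqrt m$ and $U_*=\sqrt m\,\Sigma^{-1/2}e/f$. Then
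$$Y^Te=fU^TU_*,\qquad\|U\|_2^2\le1+C/L,\qquad U_*U_*^T=(\Sigma-I)/\Lambda.$$
In particular $\|U_*\|_2=1$, and
$$\|U^TU_*\|_{\rm op}\le\tfrac32\|U_*\|_{\rm op}^2+\tfrac12\|U-U_*\|_2^2\le\frac{CL}\Lambda+1-\langle U,U_*\rangle+\frac CL.$$
Multiply by $f$ and use $f-\langle Y,e\rangle\le f-\|h\|_1+\Delta$. Together with (4.7), (4.10) and Lemma 3.1, this gives
$$\|E(h)\|_{\rm op}\lesssim\min\big\{\sqrt{m/L},\ \sqrt m\,L/\Lambda\big\}+\Delta'.$$
Inserting this in (4.11), we obtain
$$H^2\lesssim1+H+L\Delta'/\sqrt m\lesssim1+H+L\sqrt{s/m}\,(\sigma+H).$$
Hence $H\lesssim\sigma+1+L\sqrt{s/m}$. ∎

## 5. Lower bounds for simultaneous compressed sensing

Both constructions use the same mechanism. An error spread over many directions of $\mathcal V$ forces many small entries of $c^\#$ to be nonzero. Adding an orthogonal component to such an entry changes its norm only to second order. These entries can then imitate a large coefficient at little cost.

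### 5.1. Arbitrary errors

The next lemma uses a least squares dual certificate, as in [4, 5], on columns selected for their correlation with a given direction. Put $\mu=\frac12\sqrt{L/m}$ and fix a unit vector $\phi_0\in\mathcal V$.

**Lemma 5.1.** *Assume (G) and $r\ge2$. Fix $S$ with $\#S\le s$ and condition on $A_S$. Let $b,g\in\mathbb R^m$ depend only on $A_S$, with $|b|=1$, $|g|\le1/(8\mu)$ and $\langle g,b\rangle>0$. With probability at least $1-C/N$, there exist a set $T$ disjoint from $S$, of size $t\le m/256$, and $Y\in\mathcal V^m$ such that:*

1. *$Y^Ta_j=\langle a_j,g\rangle\phi_0$ on $S$, while $|Y^Ta_j|=1$ on $T$ and $|Y^Ta_j|<1$ elsewhere.*
2. *The vector $z$ with $z_j=Y^Ta_j/\sqrt t$ on $T$, and zero elsewhere, satisfies $\|Az-\lambda\,b\otimes\phi_0\|_2\le4$ for some $\lambda\asymp\mu\sqrt r\,\langle g,b\rangle$.*

*Proof.* Put $k=\lfloor r\rfloor-1$, $n=\lfloor m/(256L)\rfloor$ and $t=kn$. Then $\mu^2t\asymp r$. Extend $\phi_0$ to an orthonormal family $\phi_0,\dots,\phi_k$. Each event used below fails with probability at most $C/N$.

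For $j\notin S$, put $\alpha_j=\langle a_j,b\rangle$ and $\beta_j=\langle a_j,g\rangle$. A union bound gives $|\alpha_j|\le4\mu$ and $|\beta_j|\le1/2$ for all such $j$. Also $\mathbb P(\alpha_j\ge\mu)\ge N^{-1/4}$. Since $t\le\sqrt N$, Chernoff's bound gives at least $t$ indices with $\alpha_j\ge\mu$. Let $T$ consist of the first $t$, and restrict $\alpha$ and $\beta$ to $T$.

Let $P$ project onto the orthogonal complement of $b$, $g$ and the columns of $A_S$. The vectors $Pa_j$, $j\notin S$, are independent of all the numbers $\alpha_j,\beta_j$. Thus $\sigma_{\min}(PA_T)\ge1/2$ by (F2). Since $T$ depends only on the $\alpha_j$, (F2) also gives $\|B\|_{\rm op}\le2$ for $B=(I-bb^T)A_T$.

Split $T$ into $k$ groups of size $n$. For $j$ in group $i$, put $\xi_j=(1-\beta_j^2)^{1/2}\phi_i$. Then $\|\xi\|_{\rm op}\le\sqrt n$ and $\|\xi\|_2\le\sqrt t$. Define
$$Y'=PA_T(A_T^TPA_T)^{-1}\xi,\qquad Y=g\otimes\phi_0+Y'.$$
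The assertions on $S$ and $T$ in (1) follow directly. For the other indices, $Pa_j$ is conditionally independent of $Y'$. By (F1) and a union bound,
$$|Y'^Ta_j|\le(2\sqrt t+4\sqrt{nL})/\sqrt m\le3/8.$$
This completes the proof of (1).

For (2), write $A_T=b\alpha^T+B$ and put $\lambda=\langle g,b\rangle|\alpha|^2/\sqrt t$, which has the stated order. Since $\beta=\langle g,b\rangle\alpha+B^Tg$,
$$Az-\lambda\,b\otimes\phi_0=Bz_T+t^{-1/2}\,b\otimes\big(\langle B\alpha,g\rangle\phi_0+\xi^T\alpha\big).$$
Its norm is at most $2+8\mu|g|+4\mu\sqrt n\le4$. ∎

**Theorem 5.2.** *Assume (G). With probability at least $1-C/N$, for all $0\le\eta<1$,*
$$(1-\eta)\Big(r^{1/4}+\sqrt{rsL/m}\Big)\lesssim K_\eta\lesssim r^{1/4}+\sqrt{rsL/m}.$$

*Proof.* The upper bound follows from Theorem 4.3. By (F2), we may assume that the matrix of the first $s$ columns has singular values in $[1/2,2]$. Taking $c$ supported on index $1$ and $e=-Ac$ shows that $K_\eta\ge1/2$. We may therefore assume $r\ge2$.

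We use the following observation. Suppose that $Y$ from Lemma 5.1 is admissible and that $z_j=|z_j|Y^Ta_j$ for all $j$. Then $z$ is the unique solution of (1.1) for $u=Az+\eta Y/\|Y\|_2$. Indeed, every feasible $z'$ satisfies
$$\|z'\|_1\ge\langle Y,Az'\rangle\ge\langle Y,u\rangle-\eta\|Y\|_2=\|z\|_1.$$
Equality forces $Az'=Az$ and $\operatorname{supp}z'\subset S\cup T$, and $A_{S\cup T}$ is almost surely injective.

If in addition $c$ is $s$-sparse and $\|A(z-c)\|_2\lesssim1$, rescale $z$ and $c$ so that this norm is at most $1-\eta$. In terms of the original vectors, this shows that
$$K_\eta\gtrsim(1-\eta)\|z-c\|_2. \tag{5.1}$$

*A missed signal.* Take $S=\{1,\dots,s\}$ and
$$g=\tfrac12A_S(A_S^TA_S)^{-1}\mathbf 1,\qquad b=g/|g|.$$
Then $|g|\asymp\sqrt s$ and $\langle a_j,g\rangle=1/2$ on $S$. Lemma 5.1 gives an admissible $Y$ and $\lambda\asymp\sqrt{rsL/m}$. Let $c$ be supported on $S$ with $Ac=\lambda\,b\otimes\phi_0$. Then $\|A(z-c)\|_2\le4$. Since $z$ vanishes on $S$, we have $\|z-c\|_2\ge\lambda/2$. Thus (5.1) gives the second term of the lower bound.

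*A spurious coefficient.* Put $\vartheta=r^{-1/4}$. If $\vartheta<64\mu$, then $\sqrt{rsL/m}\gtrsim r^{1/4}$ and we are done. Otherwise take $S=\{1\}$, a unit vector $b'\perp a_1$, and
$$g=\frac{a_1}{|a_1|^2}+\frac{b'}{16\mu},\qquad b=\vartheta b'-\sqrt{1-\vartheta^2}\,\frac{a_1}{|a_1|}.$$
Then $|g|\le1/(8\mu)$ and $\langle g,b\rangle\asymp\vartheta/\mu$. Lemma 5.1 gives $\lambda\asymp r^{1/4}$ and $Y^Ta_1=\phi_0$.

Replace the zero entry $z_1$ by $\lambda\sqrt{1-\vartheta^2}\,\phi_0/|a_1|$. The resulting vector still satisfies $z_j=|z_j|Y^Ta_j$, and
$$\|Az\|_2\le4+\lambda\vartheta\lesssim1,\qquad\|z\|_2\gtrsim r^{1/4}.$$
Now (5.1) with $c=0$ gives the first term. ∎

### 5.2. A fixed error, for Gaussian and Legendre sampling

In this subsection $\dim\mathcal V=\infty$ and $L=\log d$. We consider two models.

- The matrix $A$ has $N=d$ independent $\mathcal N(0,I/m)$ columns.
- We have $A=(\Psi_\nu(y_i)/\sqrt m)$, where the $y_i$ are independent and uniform on $[-\sqrt3,\sqrt3]^d$. The $\Psi_\nu$ are the orthonormal Legendre polynomials of total degree at most a fixed $p\ge1$, with the $d$ linear ones listed first.

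The second is the sampling scheme used in the experiments of [1]. In both models, $\gamma_j=\sqrt m\,a_j$ for $j\le d$ are independent vectors. Their entries are independent and symmetric, with variance one.

**Theorem 5.3.** *Fix $0\le\eta<1$. Let $m^3\le d\le\exp(m^{1/4})$ and $m/L^2\le s\le m/L$. Let $c_j=\Gamma\phi_0/\sqrt s$ on $S=\{1,\dots,s\}$, and $c_j=0$ elsewhere, where*
$$\Gamma=\frac{1-\eta}{48}\,L\sqrt{\frac sm}.$$
*In either model, the following holds with probability tending to one as $m\to\infty$, uniformly in $d$ and $s$. For every $e$ whose entries are orthogonal to $\phi_0$ and which satisfies*
$$\|m\,ee^T-I\|_{\rm op}\le L^{-2}, \tag{5.2}$$
*every solution of (1.1) has $\|(c^\#-c)_S\|_2\ge\Gamma/2$.*

*Proof.* We bound $\|c^\#\|_1$ from above and $\|c^\#_{S^c}\|_1$ from below.

Put $v=A_S\mathbf 1/\sqrt s$, so that $Ac=\Gamma v\otimes\phi_0$. With probability tending to one,
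$$|v|^2\le2,\qquad\max_i|v_i|\le2\sqrt{L/m},\qquad\max_{j\le N}|a_j|\le1+O(L^{-3/2}). \tag{5.3}$$
The first bound follows from Chebyshev's inequality, and the second from subgaussian tails. The third follows from (F1) or Hoeffding's inequality, using $\Psi_\nu^2\le3^p$, $N\le(d+1)^p$ and $m\ge L^4$.

*Upper bound.* Condition on $A_S$. Put $\tau^2=L/24$ and $n=d-s$. For $s<j\le d$, define the Riesz product
$$w_j=\prod_{i=1}^m\Big(1+\tau v_i\frac{\operatorname{sign}\gamma_{ij}}{\mathbb E|\gamma_{ij}|}\Big).$$
It is nonnegative for large $m$, by (5.3). Independence and symmetry give
$$\mathbb Ew_j=1,\qquad\mathbb E[w_j\gamma_j\gamma_j^T]=I+\tau^2\big(vv^T-\operatorname{diag}(v_i^2)\big).$$
Signs and magnitudes are independent, and $(\mathbb E|\gamma_{ij}|)^2\ge1/2$. Hence
$$\mathbb Ew_j^2\le e^{4\tau^2}=d^{1/6},\qquad\mathbb E[w_j^2|\gamma_j|^4]\le3m^2d^{1/6}.$$
Chebyshev's inequality in the Frobenius norm now gives, with probability $1-O(L^4d^{-1/6})$,
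$$\frac1n\sum_jw_j\le1+L^{-2},\qquad M:=\frac1n\sum_jw_j\gamma_j\gamma_j^T\succeq(1-2L^{-2})(I+\tau^2vv^T).$$

By (5.2), $\|e\|_2=1+O(L^{-2})$. Put $u'=u-\eta e/\|e\|_2$. Define $z_j=(\sqrt m/n)\,w_j\,u'^TM^{-1}\gamma_j$ for $s<j\le d$, and $z_j=0$ otherwise. Then $Az=u'$, so $z$ is feasible. By Cauchy–Schwarz,
$$\frac{\|z\|_1^2}m\le\Big(\frac1n\sum_jw_j\Big)\operatorname{tr}(u'^TM^{-1}u')\le(1+O(L^{-2}))\Big((\|e\|_2-\eta)^2+\frac{\Gamma^2}{\tau^2}\Big).$$
Since $\Gamma^2\le L$, it follows that
$$\frac{\|c^\#\|_1}{\sqrt m}\le1-\eta+\frac{12\Gamma^2}{(1-\eta)L}+o(L^{-1}). \tag{5.4}$$

*Lower bound.* Let $P$ project onto the orthogonal complement of the columns of $A_S$, and put $Y=\sqrt m\,Pe$. By (5.2) and feasibility,
$$\langle Y,Ac^\#\rangle\ge\langle Y,e\rangle-\eta\|Y\|_2\ge\sqrt m\,\big(1-\eta-s/m-O(L^{-2})\big).$$
We have $Y^Ta_j=0$ on $S$, and $|Y^Ta_j|\le1+o(L^{-1})$ elsewhere by (5.2) and (5.3). Thus
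$$\frac{\|c^\#_{S^c}\|_1}{\sqrt m}\ge1-\eta-\frac sm-o(L^{-1}). \tag{5.5}$$

Subtracting (5.5) from (5.4) gives
$$\frac{\|c_S^\#\|_1}{\sqrt m}\le\frac\Gamma4\sqrt{\frac sm}+\frac sm+o(L^{-1})\le\frac\Gamma2\sqrt{\frac sm}$$
for large $m$, because $s\ge m/L^2$. Since $\|c_S\|_1=\Gamma\sqrt s$, the claim follows from Cauchy–Schwarz. ∎

The deterministic error of Remark 3.2, chosen orthogonal to $\phi_0$, satisfies (5.2). Theorems 4.4 and 5.3 therefore give the following.

**Corollary 5.4.** *Assume (G), with $\dim\mathcal V=\infty$, $\eta=0$ and $m^3\le N\le\exp(m^{1/4})$, and let $m\to\infty$. The following are equivalent.*

1. *There is a constant $K$ such that, for every deterministic $e$ and $s$-sparse $c$, one has $\|c^\#-c\|_2\le K\|e\|_2$ with probability tending to one.*
2. *The ratio $s\log^2N/m$ stays bounded.*

**Remark 5.5 (Instance optimality in probability).** Let $\tilde c$ agree with $c$, except that $\tilde c_j=\phi_j/\sqrt{d-s}$ for $s<j\le d$, with $\phi_0$ and these $\phi_j$ orthonormal. Then $\sigma_s(\tilde c)_2\le1$. The same Chebyshev estimate shows that $e=A(\tilde c-c)$ satisfies (5.2) with probability tending to one. From the exact data $A\tilde c$ with $\eta=0$, SCS therefore returns
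$$\|c^\#-\tilde c\|_2\ge\tfrac1{96}L\sqrt{s/m}\;\sigma_s(\tilde c)_2.$$
The scalar instance optimality theorem of [8, 9] thus fails for a fixed function that is linear in $y$. For $\mathcal V=H_0^1(D)$, this function solves Poisson's equation with a load linear in $y$.

For Gaussian $A$ under (G) with $m\asymp sL$, the resulting loss $\sqrt L$ is sharp. To see this, treat the tail of any fixed vector as noise in Theorem 4.3, and bound its image under $A$ by (F1).

## 6. Conclusion

The agreement between scalar and Hilbert-valued $\ell_1$ recovery established in [1] depends on having an upper bound for the truncation error. Without it, the dimension of $\mathcal V$ enters the error estimate until it reaches $\log N$. In infinite dimensions, the worst-case amplification is at least of order $\log^{1/4}N$, even for $1$-sparse vectors. For independent errors, bounded amplification costs exactly one extra logarithm in the number of measurements. Overestimating $\eta$ by a fixed factor avoids these losses, as do the square-root LASSO and decoupled recovery.

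The upper bounds here are proved only for Gaussian matrices, and no constants have been optimized. We have not obtained matching upper bounds for Legendre sampling. It also remains open whether $s\log^2N$ measurements suffice for $\ell_2$ instance optimality in probability, where the tail depends on $A$.

## References

[1] N. Dexter, H. Tran and C. Webster, *A mixed ℓ₁ regularization approach for sparse simultaneous approximation of parameterized PDEs*, arXiv:1812.06174.

[2] M.-J. Lai and Y. Liu, *The null space property for sparse recovery from multiple measurement vectors*, Appl. Comput. Harmon. Anal., 30 (2011).

[3] M. E. Davies and Y. C. Eldar, *Rank awareness in joint sparse recovery*, IEEE Trans. Inform. Theory, 58 (2012).

[4] Y. C. Eldar and H. Rauhut, *Average case analysis of multichannel sparse recovery using convex relaxation*, IEEE Trans. Inform. Theory, 56 (2010).

[5] G. Obozinski, M. J. Wainwright and M. I. Jordan, *Support union recovery in high-dimensional multivariate regression*, Ann. Statist., 39 (2011).

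[6] S. Brugiapaglia and B. Adcock, *Robustness to unknown error in sparse regularization*, IEEE Trans. Inform. Theory, 64 (2018).

[7] B. Adcock, A. Bao and S. Brugiapaglia, *Correcting for unknown errors in sparse high-dimensional function approximation*, Numer. Math., 142 (2019).

[8] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math., 10 (2010).

[9] R. DeVore, G. Petrova and P. Wojtaszczyk, *Instance-optimality in probability with an ℓ₁-minimization decoder*, Appl. Comput. Harmon. Anal., 27 (2009).

[10] F. Krahmer, C. Kümmerle and H. Rauhut, *A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing*, arXiv:1806.04261.

[11] B. Adcock, S. Brugiapaglia, N. Dexter and S. Moraga, *On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples*, Mem. Eur. Math. Soc., EMS Press, 2024.

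[12] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[13] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
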